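# Doubly exponential error bound constants for the tensor complementarity problem with a strong $P$-tensor of order at least 22

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best constant in the upper error bound of Zheng, Zhang and Huang for tensor complementarity problems with a strong $P$-tensor, and show that it can be doubly exponential. For every fixed even order $m\ge22$ and every sufficiently large dimension $n$, we construct a strong $P$-tensor with integer entries of polynomial bit length for which this constant is at least $2^{3^{n/5}}$. For $q=(-1,\dots,-1)^\top$, every feasible point also has norm at least $2^{3^{n/5}}$. An upper bound of the form $2^{2^{O(n)}}$ matches this growth. For symmetric or triangular strong $P$-tensors with such entries, the constant is only singly exponential.

## 1. Introduction

For a matrix $M\in\mathbb R^{n\times n}$ and a vector $q\in\mathbb R^n$, the linear complementarity problem LCP$(M,q)$ asks for an $x\in\mathbb R^n$ with
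$$x\ge0,\qquad Mx+q\ge0,\qquad x^\top(Mx+q)=0.$$
If $M$ is a $P$-matrix, there is exactly one solution $\hat x$. Mathias and Pang [6] proved that
$$\|u-\hat x\|_\infty\le c\,\|\min\{u,Mu+q\}\|_\infty\quad\text{for all }u\in\mathbb R^n,$$
with a constant $c$ that depends only on $M$. The usefulness of this inequality depends on the size of $c$, which was reduced by Chen and Xiang [2]. For an integer matrix their constant is at most singly exponential; see Remark 1.

For a real tensor $\mathcal A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$, the tensor complementarity problem TCP$(\mathcal A,q)$ asks for an $x\in\mathbb R^n$ with
$$x\ge0,\qquad \mathcal Ax^{m-1}+q\ge0,\qquad x^\top(\mathcal Ax^{m-1}+q)=0,$$
where $(\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}$.

Song and Qi [10] introduced $P$-tensors and characterized them by the positivity of either of two quantities, $\alpha(F_{\mathcal A})$ and $\alpha(T_{\mathcal A})$. In [11, Question 1] they asked for lower bounds on these quantities. Bai, Huang and Wang [1] introduced strong $P$-tensors, for which the solution is unique. Zheng, Zhang and Huang [12] extended the Mathias–Pang bound to both classes, with constants governed by $1/\alpha(F_{\mathcal A})$ and $1/\alpha(T_{\mathcal A})$. The refinement of Deb, Dutta and Das [3] also involves $1/\alpha(F_{\mathcal A})$.

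How far can these constants be reduced? For general $P$-tensors, the classical device of repeated powering (compare [5, Example 13]) makes them doubly exponential. Indeed, the gradient of the positive definite form
$$(2x_2-x_1)^4+\sum_{j=2}^{n-1}(x_1x_{j+1}-x_j^2)^2+x_n^4$$
is doubly exponentially small at $(1,2^{-1},2^{-2},2^{-4},\dots)$.

Strong $P$-tensors are more rigid. A symmetric one defines a convex form, and Slot, Steurer and Wiedmer [9] showed that solvable convex polynomial programs over polyhedra have solutions of singly exponential norm. Triangular $P$-tensors also have singly exponential constants. One might therefore expect all strong $P$-tensors to behave like $P$-matrices.

We show that they do not. Theorem 3.1 identifies the best constant for a strong $P$-tensor, and Theorem 3.2 bounds it from above for integer tensors. The main result is Theorem 3.3, which gives a doubly exponential lower bound for every fixed even $m\ge22$ and all large $n$. It also rules out singly exponential constants in global error bounds based on the natural residual, whatever exponents are used. Section 2 collects the known results we need, Section 3 contains the theorems and proofs, and Section 4 concludes.

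In what follows, $m$ is even, $n\ge2$ and $[n]=\{1,\dots,n\}$. We write $\mathbb T_{m,n}$ for the real tensors of order $m$ and dimension $n$, and $\mathbb T_{m,n}(H)$ for those with integer entries of absolute value at most $H$. The Euclidean norm is $|\cdot|$, the all-ones vector is $\mathbf 1$, the last unit vector is $e_n$, and $x_{[i]}=(x_1,\dots,x_i)$. The Jacobian of $G$ is $DG$, and $\det_i$ denotes the leading principal minor of order $i$.

## 2. Preliminaries

We begin with the tensor classes and the error bound under discussion.

**Definition 2.1.** [1, 10] A map $F:\mathbb R^n\to\mathbb R^n$ is a *$P$-function* if $\max_i(x_i-x_i')(F_i(x)-F_i(x'))>0$ whenever $x\ne x'$. A tensor $\mathcal A\in\mathbb T_{m,n}$ is a *$P$-tensor* if $\max_ix_i(\mathcal Ax^{m-1})_i>0$ whenever $x\neq0$. It is a *strong $P$-tensor* if $x\mapsto\mathcal Ax^{m-1}$ is a $P$-function.

We call $\mathcal A$ *triangular* if $(\mathcal Ax^{m-1})_i$ depends only on $x_{[i]}$ for each $i$.

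**Lemma 2.2.** [1] *For every $q$, the TCP$(\mathcal A,q)$ has a nonempty compact solution set if $\mathcal A$ is a $P$-tensor, and exactly one solution if $\mathcal A$ is a strong $P$-tensor.*

With roots taken componentwise, let $F_{\mathcal A}x=(\mathcal Ax^{m-1})^{1/(m-1)}$ and, for $x\ne0$, $T_{\mathcal A}x=|x|^{2-m}\mathcal Ax^{m-1}$. For either operator $T$, put
$$\alpha(T)=\min_{\|x\|_\infty=1}\max_{i\in[n]}x_i(Tx)_i.$$
The residual attached in [12] to a solution $\hat x$ is
$$r_{\hat x}(u)=\left\|\min\left\{u,\ F_{\mathcal A}(u-\hat x)+(\mathcal A\hat x^{m-1}+q)^{1/(m-1)}\right\}\right\|_\infty.$$

**Theorem 2.3.** [12] *Let $\mathcal A$ be a $P$-tensor, let $q,u\in\mathbb R^n$, and let $\hat x$ be a solution of the TCP$(\mathcal A,q)$ nearest to $u$. Then*
$$\|u-\hat x\|_\infty\le\frac{1+\|\mathcal A\|_\infty^{1/(m-1)}}{\alpha(F_{\mathcal A})}\,r_{\hat x}(u),\tag{1}$$
*where $\|\mathcal A\|_\infty=\max_i\sum_{i_2,\dots,i_m}|a_{ii_2\cdots i_m}|$.*

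We also use two general results.

**Lemma 2.4.** [4, 7] *A differentiable map $\mathbb R^n\to\mathbb R^n$ whose Jacobian has positive principal minors at every point is a $P$-function.*

**Lemma 2.5.** [5, Theorem 1] *Let a nonempty compact subset of $\mathbb R^N$, $N\ge2$, be defined by $l$ polynomial equations and weak inequalities. Suppose that these polynomials and a further polynomial $g$ have degrees at most an even number $d$ and integer coefficients bounded by $H\ge2N+2l$. If the minimum of $g$ on the set is positive, it is at least $(2^{4-N/2}Hd^N)^{-N2^Nd^N}$.*

## 3. Error bound constants for the TCP$(\mathcal A,q)$

We first find the best constant in (1), by adapting the matrix argument of Chen and Xiang [2]. For a $P$-tensor $\mathcal A$, define $c(\mathcal A)$ by
$$\frac1{c(\mathcal A)}=\min_{\|x\|_\infty=1}\max_{i\in[n]}\operatorname{dist}\big(0,\operatorname{conv}\{x_i,(F_{\mathcal A}x)_i\}\big).\tag{2}$$

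**Theorem 3.1.** *Let $\mathcal A$ be a $P$-tensor. Then $\|u-\hat x\|_\infty\le c(\mathcal A)r_{\hat x}(u)$ for all $q,u\in\mathbb R^n$ and every solution $\hat x$ of the TCP$(\mathcal A,q)$. If $\mathcal A$ is a strong $P$-tensor, $c(\mathcal A)$ is the smallest constant with which (1) holds for all $q$ and $u$. Moreover, every $P$-tensor satisfies*
$$\alpha(F_{\mathcal A})^{-1/2}\le c(\mathcal A)\le\frac{\max\{1,\|\mathcal A\|_\infty^{1/(m-1)}\}}{\alpha(F_{\mathcal A})}.\tag{3}$$

*Proof.* The distance in (2) is $\min\{|x_i|,|(F_{\mathcal A}x)_i|\}$ if $x_i(F_{\mathcal A}x)_i>0$, and is zero otherwise. This gives (3).

Put $x=u-\hat x$ and $\omega=(\mathcal A\hat x^{m-1}+q)^{1/(m-1)}$. Since $\min\{\hat x_i,\omega_i\}=0$, the number $\min\{\hat x_i+x_i,\omega_i+(F_{\mathcal A}x)_i\}$ lies between $x_i$ and $(F_{\mathcal A}x)_i$. Hence $r_{\hat x}(u)\ge\|x\|_\infty/c(\mathcal A)$.

Now let $x$ attain the minimum in (2). As $(\hat x_i,\omega_i)$ runs through the nonnegative complementary pairs, the number above takes every value between $x_i$ and $(F_{\mathcal A}x)_i$, endpoints included. Choose each pair so that this value is nearest to zero. Set $q_i=\omega_i^{m-1}-(\mathcal A\hat x^{m-1})_i$ and $u=\hat x+x$. Then $\hat x$ is a solution and equality holds. For a strong $P$-tensor, $\hat x$ is the only solution. $\square$

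Next we bound the three constants from above.

**Theorem 3.2.** *There is a constant $C=C(m)$ such that, for every $P$-tensor $\mathcal A\in\mathbb T_{m,n}(H)$, each of $c(\mathcal A)$, $1/\alpha(F_{\mathcal A})$ and $1/\alpha(T_{\mathcal A})$ is*

(i) *at most $(nH)^{C^n}$;*

(ii) *at most $(nH)^{Cn}$ if $\mathcal A$ is triangular or is a symmetric strong $P$-tensor.*

*Proof.* Let $\alpha_0=\min_{\|x\|_\infty=1}\max_ix_i(\mathcal Ax^{m-1})_i$. Then $\alpha(T_{\mathcal A})\ge n^{1-m/2}\alpha_0$ and $\alpha(F_{\mathcal A})\ge\alpha_0/\|\mathcal A\|_\infty$. By (3), it suffices to bound $\alpha_0$ from below.

(i) For a suitable $j$, $\alpha_0$ is the minimum of $t$ subject to $x_j=1$, $x_i^2\le1$ and $x_i(\mathcal Ax^{m-1})_i\le t\le\|\mathcal A\|_\infty$ for $i\in[n]$. Apply Lemma 2.5.

(ii) Let $\|x\|_\infty=1$. If $\mathcal A$ is triangular, take the first $i$ with $|x_i|\ge(2\|\mathcal A\|_\infty)^{i-n}$. Since $a_{i\cdots i}\ge1$, we get $x_i(\mathcal Ax^{m-1})_i\ge x_i^m/2$, as required.

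Suppose that $\mathcal A$ is a symmetric strong $P$-tensor. The Hessian of $x^\top\mathcal Ax^{m-1}$ has no negative eigenvalue, since a short step along a corresponding eigenvector would violate Definition 2.1. This even form is therefore convex, and it is positive definite because its gradient vanishes only at zero. Its $m$th root is thus a norm $\|\cdot\|_{\mathcal A}$, and polarization gives
$$\Big|\sum_ia_{ii_2\cdots i_m}x_i\Big|\le\frac{m^m}{m!}H\|x\|_{\mathcal A}.$$
The integer linear forms on the left have rank $n$. By Cramer's rule, one of them has absolute value at least $1/(n!H^{n-1})$. Finally, $\max_ix_i(\mathcal Ax^{m-1})_i\ge\|x\|_{\mathcal A}^m/n$. $\square$

Our main result shows that (ii) does not extend to all strong $P$-tensors.

**Theorem 3.3.** *For every even $m\ge22$ there are constants $C_*$ and $n_0$ such that, for every $n\ge n_0$, some strong $P$-tensor $\mathcal A\in\mathbb T_{m,n}(2^{n^{C_*}})$ has the following properties:*

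(i) *each of $c(\mathcal A)$, $1/\alpha(F_{\mathcal A})$ and $1/\alpha(T_{\mathcal A})$ is at least $2^{3^{n/5}}$;*

(ii) *every $u\in\mathbb R^n$ with $\mathcal Au^{m-1}\ge\frac12\mathbf 1$ satisfies $\|u\|_\infty\ge2^{3^{n/5}}$.*

The proof uses five lemmas. The first replaces the $P$-property by a condition on Gaussian elimination.

**Lemma 3.4.** *Let $n$ be sufficiently large, and let $G:\mathbb R^n\to\mathbb R^n$ be a homogeneous polynomial map of degree at least two. Suppose that at each $x\ne0$ we have $DG(x)=L\Delta U$, where $L$ and $U$ are unit lower and upper triangular with entries bounded by $K$. Suppose also that $\Delta$ is nonnegative and diagonal, that its first $n-1$ diagonal entries are positive, and that the last is positive when $x_n\neq0$. Put*
$$B=(j^{\,i-1})_{i,j\in[n]},\qquad S=\operatorname{diag}(t^{n-1},\dots,t,1),\qquad t\ge2^{n^3}K.$$
*Then $F(x)=B^\top SG(SBx)$ is a $P$-function.*

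*Proof.* For $x\neq0$ we have $DF=(B^\top L')(S\Delta S)(U'B)$, where $L'=SLS^{-1}$ and $U'=S^{-1}US$ are entrywise within $2^{-n^3}$ of the identity. All minors of the Vandermonde matrix $B$ are positive integers, and its entries are at most $n^n$. Hence all minors of $B^\top L'$ and $U'B$ are positive for large $n$.

By the Cauchy–Binet formula, the proper principal minors of $DF(x)$ are positive and its determinant is nonnegative. Also $DF(0)=0$. So Lemma 2.4 shows that $F(x)+\tau x$ is a $P$-function for every $\tau>0$.

Near a nonzero point, $(G_1,\dots,G_{n-1},x_n)$ are coordinates, and in them $\partial G_n/\partial x_n=\Delta_{nn}$. Thus $G_n$ is strictly increasing in the last coordinate. It follows that $G$ and $F$ are local homeomorphisms away from zero.

Suppose that $x\ne x'$ and $(x_i-x_i')(F_i(x)-F_i(x'))\le0$ for all $i$. We may assume $x\ne0$. Let $I$ be the support of $x-x'$. With the other coordinates fixed, $x_I\mapsto F_I(x)$ is open near $x_I$, both when $I\ne[n]$ and when $I=[n]$. A small change of $x_I$ therefore makes all the products with $i\in I$ negative. This contradicts the $P$-property of $F(x)+\tau x$ for small $\tau$. $\square$

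We now construct a map $G$ that satisfies these hypotheses and is doubly exponentially small at a point of norm about one. Fix an even $m\ge22$, and put
$$k=\lfloor(n-1)/5\rfloor,\qquad\ell=n-1-3k\ge2k,\qquad p=\ell+k,$$
$$\delta=2^{-C_0},\qquad\mu=2^{-n^2},\qquad\Lambda=2^{n^{C_1}},\qquad\eta=2^{-n^{C_2}}.$$
The integers $C_0,C_1,C_2$ depend only on $m$ and are chosen sufficiently large, in this order. After that, $n$ is taken sufficiently large. The following symbols may change from one occurrence to the next.

- $C$ is a constant depending only on $m$ and $C_0$.
- $K$ is a number of the form $2^{n^C}$. The symbol $K'$ is used in the same way, but its constant may also depend on $C_1$.
- $\varepsilon$ is a scalar or vector of norm at most $C^n\mu$. In inequalities it stands for $C^n\mu$.

Only finitely many estimates occur, so we can choose $C_1$ and $C_2$ to make $K/\Lambda\le\mu$ and $K'\eta\le\mu$ in all of them.

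Write $x=(v,X,Y,W,s)\in\mathbb R^\ell\times(\mathbb R^k)^3\times\mathbb R$, and let
$$\rho=|x|,\qquad\sigma=\big(\rho^2-(1-\mu^2)s^2\big)^{1/2}.$$
Thus $\mu\rho\le\sigma\le\rho$. With $v_0=\mu^2s/2$ and $X_0=Y_0=s$, define, for $x\ne0$,
$$\begin{aligned}
\tilde v_j&=\rho^{-2}\big(v_j^3+v_{j-1}^3+\mu^2\sigma^2(v_j-3v_{j-1})\big),&&j\in[\ell],\\
\tilde X_j&=X_j-\eta\rho^{-2}X_{j-1}^3,\qquad\tilde Y_j=Y_j-\eta\rho^{-2}Y_{j-1}^3,&&j\in[k],\\
\tilde W_j&=W_j-\eta\rho^{-2}(X_j^2+X_jY_j+Y_j^2)W_{j+1},&&j\in[k-1],\\
\tilde W_k&=W_k-\eta s.
\end{aligned}\tag{4}$$
Let $\xi=(\tilde v,\tilde X,\tilde Y,\tilde W,s)$, with $\xi(0)=0$, and put
$$y=(\Lambda^{p+1-j}\xi_j)_{j\in[p]},\qquad w=(\tilde Y,\tilde W),\qquad R=|(y,w,s)|,$$
$$a=\frac{|y|^2}{R^2},\qquad b=\frac{|w|^2}{R^2},\qquad\psi=\sigma^2-\frac{v_\ell^2}{\mu^2},\qquad\kappa=\eta sX_k-\sum_{j=1}^kW_j\tilde X_j.$$
Finally, define
$$\theta_1=\frac{\kappa^2}{R^4},\qquad\theta_2=\frac{b\psi^2}{R^4},\qquad\theta_3=\delta ab,\qquad\theta=\theta_1+\theta_2+\theta_3,\qquad h=\theta+\delta a,$$
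$$G=\Pi\cdot(y,\ hw,\ \theta s),\qquad\text{where }\Pi=\rho^{m-8}R^6.\tag{5}$$
The functions $\rho^2\xi$, $\rho^2\kappa$, $\psi$ and $\rho^4R^2$ are polynomials. Hence so are $\rho^{12}R^6\theta$ and $\rho^{12}R^6h$. Since $m\ge22$, $G$ is a homogeneous polynomial map of degree $m-1$.

The next lemma explains the design. Although $\kappa$ has bounded degree, it is doubly exponentially small on both $\{y=0\}$ and $\{w=0\}$. The identity behind this is a discrete form of adjoint error correction; see Pierce and Giles [8]. On $\{y=0\}$, the function $\psi$ is doubly exponentially small near $w=0$ and close to $|w|^2$ farther out. It comes from a variant of the Newton–Schulz sign iteration.

Define $g:[-1,1]\to[-1,1]$ by $g(\tau)^3+g(\tau)=3\tau-\tau^3$. Let $f=1-(g^{\circ\ell})^2$, where $g^{\circ\ell}$ is the $\ell$th iterate, and put
$$\tau_0=\frac{\mu s}{2\sigma},\quad\psi_0=\sigma^2f(\tau_0),\quad N=3^k-1,\quad\gamma=\eta^{1+N/2},\quad\kappa_0=\gamma s^2(s/\rho)^N.$$

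**Lemma 3.5.** (i) *On $[-\frac12,\frac12]$, $f$ is positive, even and nonincreasing in $|\tau|$, with*
$$f(0)=1,\qquad|f'|\le C^nf,\qquad|f''|\le C^n,\qquad f(\tau)\le2(1-|\tau|)^{2^\ell}.$$

(ii) *If $y=0$, then $|v|\le\sqrt n\,\mu\sigma$ and $\psi=\psi_0$.*

(iii) *If $y=0$ or $w=0$, then $\kappa=\kappa_0$.*

*Proof.* (i) The function $g$ is smooth, odd and increasing. For $0\le\tau<1$ we have $\tau\le g<1$ and
$$(1-g)(2+g+g^2)=(1-\tau)^2(2+\tau).$$
Thus $\frac12(1-\tau)^2\le1-g\le(1-\tau)^2$. Also $g'\le6(1-\tau)$, so $g'/(1-g)\le12/(1-\tau)$. Iterating these inequalities and using the chain rule proves (i).

(ii) The equations $\tilde v=0$ say that $v_j/(\mu\sigma)=g^{\circ j}(\tau_0)$ for all $j$.

(iii) By (4),
$$\tilde X_j-\tilde Y_j=(X_j-Y_j)-\eta\rho^{-2}(X_{j-1}^2+X_{j-1}Y_{j-1}+Y_{j-1}^2)(X_{j-1}-Y_{j-1}).$$
Multiplying by $W_j$ and summing gives a second expression for $\kappa$:
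$$\kappa=\eta sY_k-\sum_{j=1}^kW_j\tilde Y_j-\sum_{j=1}^k(X_j-Y_j)\tilde W_j.$$
If $\tilde X=0$, then $\eta sX_k=\kappa_0$. If $\tilde Y=0$, then $\eta sY_k=\kappa_0$. The two expressions prove (iii). $\square$

We will use $\xi$ as a system of coordinates. For $p<i<n$, put
$$E_y=\sum_{j\le p}\xi_j\frac{\partial}{\partial\xi_j},\qquad E_i=\sum_{p<j\le i}\xi_j\frac{\partial}{\partial\xi_j},\qquad E_w=E_{n-1},\qquad b_i=\frac1{R^2}\sum_{p<j\le i}\xi_j^2.$$
Then $E_y\log R=a$ and $E_i\log R=b_i\le b$. For $i\le p$, let $Z_i$ be the vector field in the span of $\partial/\partial x_1,\dots,\partial/\partial x_i$ with $Z_i\xi_{[i]}=\xi_{[i]}$. Part (i) below justifies these definitions.

**Lemma 3.6.** (i) *We have $\det_iD\xi\ge1/K$ for all $i$. The map $\xi$ is a diffeomorphism of $\mathbb R^n\setminus\{0\}$, and the first and second derivatives of $\xi$ and $\xi^{-1}$ are bounded by $K$ on the unit sphere.*

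(ii) *We have $x=(0,w,s)+\varepsilon R$. In particular, $\rho^2=(1-a+\varepsilon)R^2$ and $\sigma^2=(b+\varepsilon)R^2$.*

(iii) *The numbers $E_y\log\rho$ and $E_i\log\sigma$ lie in $[-\varepsilon,1+\varepsilon]$, and $E_i\rho^2=E_i\sigma^2=(2b_i+\varepsilon)R^2$.*

(iv) *We have $Z_i\log\rho\ge-\varepsilon$ and $Z_i\log R\ge-\varepsilon$.*

*Proof.* For $i\le\ell$, let $A_i$ be the lower bidiagonal matrix of order $i$ whose $j$th column has diagonal entry $3v_j^2+\mu^2\sigma^2$ and subdiagonal entry $3v_j^2-3\mu^2\sigma^2$. If $Z$ is a vector field with $Zs=0$, then (4) gives
$$\rho^2Z\xi_{[i]}=A_iZv_{[i]}-\zeta\,Z(\rho^2),\qquad\zeta=\xi_{[i]}-\mu^2(v_j-3v_{j-1})_{j\le i}.\tag{6}$$
Each subdiagonal entry is at most three times the diagonal entry of its column in absolute value. Also $|v_j|/(3v_j^2+\mu^2\sigma^2)\le1/(\mu\sigma)$. Forward substitution therefore gives
$$|v_{[i]}^\top A_i^{-1}z|\le\frac{C^n\|z\|_\infty}{\mu\sigma}\quad\text{for all }z\in\mathbb R^i.$$
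The entries of $\rho^2\xi_{[i]}-\frac13A_iv_{[i]}$ are bounded by $C\mu^2\sigma^3$, and those of $\zeta-\xi_{[i]}$ by $4\mu^2\sigma$. With $t_i=|v_{[i]}|^2/\rho^2$, it follows that
$$v_{[i]}^\top A_i^{-1}\xi_{[i]}=\tfrac13t_i+\varepsilon,\qquad v_{[i]}^\top A_i^{-1}\zeta=\tfrac13t_i+\varepsilon.\tag{7}$$

(i) For $i\le\ell$, (6) and (7) give
$$\det\nolimits_iD\xi=\rho^{-2i}(\det A_i)(1-\tfrac23t_i+\varepsilon)\ge\mu^{4i}/4.$$
The rows of $D\xi$ after the first $\ell$ differ from those of the identity by at most $Cn\eta$. Hence the remaining leading minors are within $K\eta$ of $\det_\ell D\xi$.

Since $\xi$ is homogeneous of degree one, $\xi(x)=D\xi(x)x\ne0$ for $x\neq0$, and $\xi/|\xi|$ is a local diffeomorphism of the unit sphere. It is a covering of a simply connected space, so $\xi$ is bijective. The derivative bounds follow from Cramer's rule. In particular, $\xi^{-1}$ is $K$-Lipschitz on $\mathbb R^n$.

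(ii) The point $x^0=\xi^{-1}(0,w,s)$ satisfies $|x-x^0|\le K|y|/\Lambda$. Lemma 3.5(ii) and (4) give $x^0=(0,w,s)+\varepsilon|x^0|$. This proves (ii).

(iii) Suppose that $Zs=0$ and $Z\xi_{[j]}=\nu\xi_{[j]}$, where $\nu\in\{0,1\}$ and $j\le\ell$. Suppose also that $Z$ annihilates $v_{j+1},\dots,v_\ell$. Multiplying (6), with $i=j$, by $v_{[j]}^\top A_j^{-1}$ gives
$$(1-\tfrac23t_j+\varepsilon)\,\rho Z\rho=\nu(\tfrac13t_j+\varepsilon)\rho^2+\sum_{l>\ell}x_lZx_l.\tag{8}$$
For $Z=E_y$, take $j=\ell$ and $\nu=1$. The last sum is $|X|^2+\varepsilon\sigma^2$, and $|X|^2\le(1-t_\ell)\rho^2$. This bounds $E_y\log\rho$.

For $Z=E_i$, take $j=\ell$ and $\nu=0$. The last sum is $\sum_{p<l\le i}x_l^2+\varepsilon\sigma^2$, and $\sum_{p<l\le i}x_l^2\le(1-t_\ell)\sigma^2$. Since $\rho E_i\rho=\sigma E_i\sigma$, this bounds $E_i\log\sigma$. It also gives $t_\ell|\rho E_i\rho|\le2|v|^2\le\varepsilon R^2$, so the last assertion follows from (8) and (ii).

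(iv) Apply (8) to $Z_i$, with $j=\min\{i,\ell\}$ and $\nu=1$. The last sum is $\sum_{\ell<l\le i}x_l^2+\varepsilon\sigma^2$, so $Z_i\log\rho\ge-\varepsilon$.

The first $i$ coordinates of $(y,w,s)$ contribute $|y_{[i]}|^2\ge0$ to $RZ_iR$. The derivative of each later coordinate along $Z_i$ has absolute value at most $\Lambda^{p-i}K|\xi_{[i]}|\le KR/\Lambda$. Hence $Z_i\log R\ge-\varepsilon$. $\square$

Since $\theta$ can be extremely small, we need errors that are small relative to $\theta$. Put $\lambda_i=E_i\log\psi_0$, and let $\nabla'$ be the gradient in $(w,s)$ with $y$ fixed.

**Lemma 3.7.** (i) *We have $\theta\ge C^{-1}\big((\kappa_0^2+b\psi_0^2)/R^4+ab\big)$. In particular, $h>0$ for all $x\ne0$, and $\theta>0$ when $s\ne0$.*

(ii) *We have $-\varepsilon\le\lambda_i\le C^n$, $\psi=(b+\varepsilon)R^2$ and $\lambda_i\psi=(2b_i+\varepsilon)R^2$.*

(iii) *The following formulas hold:*
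$$\begin{aligned}
E_y\theta_1&=-(4a+2NE_y\log\rho)\theta_1+\varepsilon\theta,&E_i\theta_1&=-4b_i\theta_1+\varepsilon\theta,\\
E_y\theta_2&=-6a\theta_2+\varepsilon\theta,&E_i\theta_2&=2b_i\psi^2/R^4+(2\lambda_i-6b_i)\theta_2+\varepsilon\theta,\\
E_y\theta_3&=(2-4a)\theta_3,&E_i\theta_3&=2\delta ab_i-4b_i\theta_3.
\end{aligned}$$

(iv) *If $|x|=1$, then $|\nabla'\theta|+|\nabla'h|\le K'h$.*

*Proof.* As functions of $\xi$, all of $\psi,\psi_0,\kappa,\kappa_0$ are homogeneous of degree two with Hessians bounded by $K$. Their gradients are therefore $K$-Lipschitz on $\mathbb R^n$.

By Lemma 3.5, the differences $\psi-\psi_0$ and $\kappa-\kappa_0$ vanish on $\{y=0\}$, and so do their derivatives in $(w,s)$. Likewise, $\kappa-\kappa_0$ and its derivatives in $\xi_{[p]}$ vanish on $\{w=0\}$. Since $|\xi_{[p]}|\le|y|/\Lambda$, we obtain
$$\begin{aligned}
|\psi-\psi_0|+|E_i(\psi-\psi_0)|+|E_y\psi|&\le\varepsilon|y|R,\\
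|\kappa-\kappa_0|+|E_i(\kappa-\kappa_0)|+|E_y(\kappa-\kappa_0)|&\le\varepsilon|y||w|,\\
|\nabla'(\psi-\psi_0)|+|\nabla'(\kappa-\kappa_0)|&\le\varepsilon|y|.
\end{aligned}\tag{9}$$

(i) By (9), $\kappa_0^2+b\psi_0^2\le2\kappa^2+2b\psi^2+\varepsilon abR^4$. Recall also that $\psi_0>0$.

(ii) We have
$$\lambda_i=\Big(2-\frac{\tau_0f'(\tau_0)}{f(\tau_0)}\Big)E_i\log\sigma,$$
and the factor in parentheses lies in $[2,C^n]$. Moreover,
$$\sigma^2\big(|f(\tau_0)-1|+|\tau_0f'(\tau_0)|\big)\le C^n\mu|s|\sigma\le\varepsilon R^2.$$
Hence $\psi_0=\sigma^2+\varepsilon R^2$ and $E_i\psi_0=E_i\sigma^2+\varepsilon R^2$. Now use Lemma 3.6 and (9).

(iii) For $E=E_y$ or $E=E_i$ we have $E\kappa_0=-N\kappa_0E\log\rho$. We claim that
$$|E_i\kappa_0|\le\varepsilon R^2\sqrt\theta.\tag{10}$$
If $\sigma^2\le\mu\rho^2$, then $E_i\log\rho=(\sigma^2/\rho^2)E_i\log\sigma=\varepsilon$, and (10) follows from (i).

Otherwise $|\tau_0|\le\sqrt\mu$, so $\psi_0\ge\mu\rho^2/2$. Since $R\le|y|+2\rho$, this gives $\psi_0/R+|y|\ge\mu\rho/6$. As $\gamma\le\eta$,
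$$|E_i\kappa_0|\le K\gamma|w|\rho\le\varepsilon|w|(\psi_0/R+|y|),$$
and (10) again follows from (i).

Thus $E_i\kappa$ and $E_y\kappa+N\kappa E_y\log\rho$ are bounded by $\varepsilon R^2\sqrt\theta$. By (9), so are $\sqrt b\,E_y\psi$ and $\sqrt b\,(E_i\psi-\lambda_i\psi)$. Differentiating $\kappa^2/R^4$, $|w|^2\psi^2/R^6$ and $\delta|y|^2|w|^2/R^4$ now gives (iii).

(iv) Let $\rho=1$, so that $\frac12\le R\le K'$. We have $|\nabla'\kappa_0|\le K\gamma$ and $|\nabla'\psi_0|\le K\psi_0$. By (9),
$$|\nabla'\theta|+|\nabla'h|\le K'(\gamma^2+\psi_0^2+a).$$
If $\sigma^2\le\mu$, then $s^2\ge1-\mu$ and $\gamma\le2\kappa_0$. Otherwise $\gamma\le\mu/2\le\psi_0$. In view of (i), it remains to prove $\psi_0^2\le K'h$. There are two cases.

**(C1)** Suppose that $\sigma\le2\mu$. Then $|\tau_0|\ge1/5$. Since $2^\ell\ge4^k$ and $\log_2(1/\gamma)\le3^kn^{C_2}$, for large $n$ we have
$$\psi_0\le2(4/5)^{2^\ell}\le\gamma\le2\kappa_0.$$

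**(C2)** Suppose that $\sigma>2\mu$. At $x^0=\xi^{-1}(0,0,s)$, Lemma 3.5(ii) and (4) give $\sigma^2=\mu^2s^2+\varepsilon\sigma^2$, so $\sigma(x^0)\le3\mu/2$. Since $\sigma$ is $1$-Lipschitz,
$$\mu/2\le|x-x^0|\le K(|y|+|w|).$$
Thus $a+b\ge1/K'$. As $\psi_0\le1$, we get $\psi_0^2\le K'(a+b\psi_0^2)$.

In both cases, (i) finishes the proof. $\square$

**Lemma 3.8.** *The map $G$ in (5) satisfies the hypotheses of Lemma 3.4, with the entries of $L$ and $U$ bounded by $K'$.*

*Proof.* By homogeneity, we may assume $|x|=1$. The argument has three parts.

**Part 1. Two inequalities.** For $p<i<n$, define
$$\Gamma_i=(1+E_y\log\Pi)(1+E_i\log h)+(E_i\log\Pi)(1-E_y\log h),$$
and let
$$\Gamma_n=(h+E_wh)(\theta-E_y\theta)-(h-E_yh)E_w\theta.$$
We show that
$$\Gamma_i\ge\tfrac12\quad(p<i<n),\qquad\Gamma_n\ge\tfrac12h\theta.\tag{11}$$
By Lemma 3.6, $E_y\log\Pi$ and $E_i\log\Pi$ lie in $[-\varepsilon,m]$. Also $E_ya=2a(1-a)$ and $E_ia=-2ab_i$.

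**(C1)** Suppose that $b\ge1/(10m)$. We have $\theta_1=\varepsilon$ by (9), and $\theta_2=b^3+\varepsilon$ by Lemma 3.7(ii). For both $\phi=\theta$ and $\phi=h$, Lemma 3.7 gives
$$E_y\log\phi=-6a+O(\delta),\qquad E_i\log\phi=6(1-b)b_i/b+O(\delta).$$
For large $n$, the implied constants depend only on $m$. Hence $\Gamma_i\ge1-O(\delta)$ and $\Gamma_n/(h\theta)=1+6a+O(\delta)$. We choose $C_0$ so that (11) follows.

**(C2)** Suppose that $b<1/(10m)$. Lemma 3.7 gives
$$E_i\log h\ge-6b-\varepsilon,\qquad-C^n\le E_y\log h\le2(1-a)+\varepsilon.$$
If $a\ge2/3$, the second summand of $\Gamma_i$ is at least $-\varepsilon$. If $a<2/3$, then $\sigma^2/\rho^2\le3b+\varepsilon$, so $E_i\log\Pi\le3mb+\varepsilon$ and that summand is at least $-3mb-\varepsilon$. In either case,
$$\Gamma_i\ge1-(6+3m)b-\varepsilon\ge\tfrac12.$$

Substituting $h=\theta+\delta a$ into $\Gamma_n$ gives the identity
$$\Gamma_n=\theta(\theta-E_y\theta)+\delta a\,\mathcal L\theta,\qquad\text{where }\mathcal L\phi=(1-2b)(\phi-E_y\phi)+(1-2a)E_w\phi.$$
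By Lemmas 3.6(iii) and 3.7(iii),
$$\begin{aligned}
\mathcal L\theta_1&\ge(1+4a-6b)\theta_1-\varepsilon\theta,\\
\mathcal L\theta_2&=\big(3+2a-8b+2(1-2a)\lambda_{n-1}\big)\theta_2+\varepsilon\theta,\\
\mathcal L\theta_3&=(1-2b)\theta_3.
\end{aligned}$$
If $a\le1/2$, then $\lambda_{n-1}\ge-\varepsilon$ gives $\mathcal L\theta_2\ge(3-8b)\theta_2-\varepsilon\theta$. If $a>1/2$, then $b\le2\theta/\delta$, and Lemma 3.7(ii) gives $\lambda_{n-1}\theta_2=2\theta_2+\varepsilon b$. In that case $\mathcal L\theta_2\ge(7-6a-8b)\theta_2-\varepsilon\theta$.

Thus $\mathcal L\theta\ge(1-8b-\varepsilon)\theta$ for every $a$. Since also $E_y\theta\le2\delta ab+\varepsilon\theta$,
$$\Gamma_n\ge\theta\big((1-\varepsilon)\theta+(1-10b-\varepsilon)\delta a\big)\ge\tfrac12h\theta.$$
This proves (11).

**Part 2. The leading minors.** Let $J=D(y,w,s)$, so that $\det_iJ\ge\det_iD\xi\ge1/K$. For $i\le p$, the rank-one determinant formula and Lemma 3.6(iv) give
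$$\det\nolimits_iDG=\Pi^i(\det\nolimits_iJ)(1+Z_i\log\Pi)\ge1/K'.\tag{12}$$

Let $p<i<n$. Let $E_y'$ and $E_i'$ be the fields in the span of $\partial/\partial x_1,\dots,\partial/\partial x_i$ that act on $\xi_{[i]}$ as $E_y$ and $E_i$ do. The rank-two determinant formula gives
$$\det\nolimits_iDG=\Pi^ih^{i-p}(\det\nolimits_iJ)\det\begin{pmatrix}1+E_y'\log\Pi&E_i'\log\Pi\\E_y'\log(\Pi h)&1+E_i'\log(\Pi h)\end{pmatrix}.$$
For $j>i$, the gradient of $\xi_j-x_j$ has norm at most $Cn\eta$. Hence $E_y'-E_y$ and $E_i'-E_i$ are combinations of the $\partial/\partial\xi_j$, $j>i$, with coefficients bounded by $K\eta$. By Lemma 3.7(iii)–(iv), the last determinant is within $K'\eta$ of $\Gamma_i$. Therefore
$$\det\nolimits_iDG\ge h^{i-p}/K'>0\qquad(p<i<n).\tag{13}$$

For fixed $y$, the Jacobian determinant of $(w,s)\mapsto(hw,\theta s)$ is
$$h^{2k-1}\big((h+E_wh)(\theta+s\partial_s\theta)-(s\partial_sh)E_w\theta\big)=h^{2k-1}\Gamma_n,$$
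because $s\partial_s=-E_y-E_w$ on functions homogeneous of degree zero. By Euler's identity, multiplying the map $(y,hw,\theta s)$ by $\Pi$ multiplies its Jacobian determinant by $(m-1)\Pi^n$. Thus
$$\det DG=(m-1)\Pi^n(\det J)h^{2k-1}\Gamma_n.$$
By (11) and Lemma 3.7(i), this is nonnegative, and it is positive when $s\ne0$. So $DG=L\Delta U$ exists, and $\Delta$ has the required signs.

**Part 3. The triangular factors.** For $j>i$, each of $L_{ji}$ and $U_{ij}$ is a minor of $DG$ of order $i$, containing the first $i-1$ rows, divided by $\det_iDG$. The entries of $DG$ are bounded by $K'$, so (12) settles the case $i\le p$.

Modulo the first $p$ rows of $DG$, we have $dy\equiv-y\,d\log\Pi$. Hence, for $\phi=h$ or $\phi=\theta$,
$$d\phi\equiv-(E_y\phi)\,d\log\Pi+\nabla'\phi\cdot d(w,s).$$
By Lemma 3.7(iii)–(iv), the right side has norm at most $K'h$. Every later row of $DG$ is therefore a combination of the first $p$ rows plus a vector of norm at most $K'h$. For $i>p$, the minors in question are then bounded by $K'h^{i-p}$, and (13) completes the proof. $\square$

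*Proof of Theorem 3.3.* At $x^\circ=\xi^{-1}(e_n)$ we have $y=0$, $w=0$, $s=R=1$ and $\rho=1+\varepsilon$. By Lemma 3.5(iii),
$$|G(x^\circ)|=\Pi\kappa_0^2\le2\gamma^2.$$
Let $F$ be the $P$-function given by Lemmas 3.4 and 3.8, with $t$ the least power of two exceeding $2^{4n^3}K'$.

Put $x^*=B^{-1}S^{-1}x^\circ$. We have $|S^{-1}x^\circ-e_n|\le2/t$, and every entry of $B^{-1}$ has absolute value between $2^{-n^3}$ and $2^{n^3}$. Hence $|x_i^*|\ge2^{-2n^3}$ for every $i$.

Let $\Sigma=\operatorname{diag}(\operatorname{sign}x_i^*)$. The map $\Sigma F(\Sigma x)$ is again a homogeneous polynomial $P$-function of degree $m-1$. Its coefficients are dyadic rationals whose bit length is polynomial in $n$. After clearing denominators, it equals $\mathcal Ax^{m-1}$ for a strong $P$-tensor $\mathcal A\in\mathbb T_{m,n}(2^{n^{C_*}})$, where $C_*$ depends only on $m$.

Put $\bar x=\Sigma x^*/\min_i|x_i^*|\ge\mathbf 1$ and $\Omega=2^{3^{n/5}}$. Since $\gamma^2\le2^{-n^23^k}$ and $3^k\ge3^{n/5}/3$, for large $n$ we have
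$$\|\mathcal A\bar x^{m-1}\|_\infty\le2^{n^{O(1)}}\gamma^2\le\Omega^{-m}.$$
At $x=\bar x/\|\bar x\|_\infty$, both $\|F_{\mathcal A}x\|_\infty$ and $\|T_{\mathcal A}x\|_\infty$ are therefore at most $1/\Omega$. This proves (i).

Suppose that $\mathcal Au^{m-1}\ge\frac12\mathbf 1$ and $\|u\|_\infty<\Omega$. Every component of $\Omega\bar x-u$ is then positive, while every component of $\mathcal A(\Omega\bar x)^{m-1}-\mathcal Au^{m-1}$ is negative. This contradicts the strong $P$-property and proves (ii). $\square$

Theorems 3.2 and 3.3 together determine the type of worst-case growth.

**Corollary 1.** *Fix an even $m\ge22$ and a constant $C\ge C_*$. The maximum of $c(\mathcal A)$ over the strong $P$-tensors in $\mathbb T_{m,n}(2^{n^C})$ is $2^{2^{\Theta(n)}}$ as $n\to\infty$. The same holds for $1/\alpha(F_{\mathcal A})$ and $1/\alpha(T_{\mathcal A})$.*

The lower bound is not tied to the residual $r_{\hat x}$.

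**Corollary 2.** *Let $\mathcal A$ be as in Theorem 3.3, let $\hat x$ solve the TCP$(\mathcal A,-\mathbf 1)$, and let $r(u)=\|\min\{u,\mathcal Au^{m-1}-\mathbf 1\}\|_\infty$ be the natural residual.*

(i) *If a function $\varphi$ satisfies $\|u-\hat x\|_\infty\le c\,\varphi(u)$ for all $u$, then $c\,\varphi(0)\ge2^{3^{n/5}}$. In particular, $c\ge2^{3^{n/5}}$ for $\varphi=\max\{r^{\gamma_1},r^{\gamma_2}\}$ with any $\gamma_1,\gamma_2>0$.*

(ii) *Every $u$ with $r(u)\le\frac12$ has a coordinate whose integer part has at least $3^{n/5}$ binary digits.*

*Proof.* Theorem 3.3(ii) applies to $\hat x$ and to every $u$ with $r(u)\le\frac12$. For (i), take $u=0$ and note that $r(0)=1$. $\square$

**Remark 1.** For $m=2$, the tensor is a $P$-matrix $M$, and (2) becomes the constant of Chen and Xiang [2],
$$c(M)=\max_D\|(I-D+DM)^{-1}\|_\infty,$$
where $D$ runs over the diagonal matrices with entries in $[0,1]$. The determinant of $I-D+DM$ is a convex combination of $1$ and the principal minors of $M$. If $M$ has integer entries bounded by $H$, this determinant is at least one, so $c(M)\le n!H^{n-1}$. Theorem 3.3 therefore has no counterpart for the LCP$(M,q)$.

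## 4. Conclusions

For a strong $P$-tensor, the constant in the error bound (1) can be lowered to $c(\mathcal A)$ and no further. For each fixed even $m\ge22$ and integer entries of sufficiently large polynomial bit length, its worst case is $2^{2^{\Theta(n)}}$. For these tensors, this also gives a quantitative answer to the question of Song and Qi about lower bounds for $\alpha(F_{\mathcal A})$ and $\alpha(T_{\mathcal A})$.

The authors of [12] asked how their bounds might be used to analyze iterative methods. Corollary 2 limits any such analysis for $m\ge22$: no method that outputs, in binary, a point with natural residual at most $1/2$ can run in polynomial time for all strong $P$-tensors.

The construction does not cover the even orders $4\le m\le20$, and we do not know whether the constant can be doubly exponential for strong $P$-tensors of those orders. We also do not claim that the base $3^{1/5}$ is optimal.
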